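\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\MPF}{\mathrm{MPF}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{The Complexity of Switching and FACTS Transitions in Linear DC Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much load a Linear DC power network can keep in service while it moves between two given configurations, either by switching one line at a time or by adjusting FACTS devices continuously.
Every intermediate state is treated as a steady state.
With many generators and loads whose dispatch may change, both problems are PSPACE-complete on cacti of maximum degree $3$ built from a fixed finite set of line types, and a cactus with $m$ lines can require $2^{\Omega(m)}$ switchings.
For switching we also determine the approximability on general networks.
A simple procedure comes within a factor $4m$ of the optimum.
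A factor $m^{1-\varepsilon}$ is PSPACE-hard for every $\varepsilon>0$, even on planar networks of maximum degree $3$ with one generator and one load.
On such networks the exact problem remains PSPACE-complete when all lines are identical.
\end{abstract}

\section{Introduction}

A congested power network can often serve more load if some lines are switched off~\cite{fisher}, or if FACTS devices change the susceptance of some lines.
An operator cannot install the new configuration at once.
Breakers are operated one after another, devices move gradually, and customers must be supplied in the meantime.
A good configuration is therefore useful only if there is a safe way to reach it.

The complexity of \emph{finding} a good configuration has been studied in the Linear DC model.
Lehmann, Grastien and Van Hentenryck~\cite{lgv} proved that maximizing the served load is easy on trees and NP-complete on cacti, for both switching and FACTS.
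They also proved strong NP-completeness of switching on planar networks of maximum degree $3$ with identical lines.
Further hardness results and algorithms appear in~\cite{report,kocuk,mtsf}.
The conclusion of~\cite{lgv} names the transition between configurations as an additional difficulty and leaves it open.

Transitions have since become an optimization problem of their own.
Han, Hill and Song~\cite{han} optimize the order of switching actions.
Morsy et al.~\cite{morsy} plan switching and redispatch together over a bounded look-ahead horizon.
They observe that the best configuration may be unreachable, and leave the analysis of reachability aside.
The closest complexity result is the PSPACE-completeness of \emph{power supply reconfiguration} by Ito et al.~\cite{ito}.
That problem reassigns indivisible customers to stations in a bipartite graph, and has neither phase angles nor line limits.
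We know of no earlier classification of transitions in the Linear DC model.

This paper gives such a classification, with all intermediate states treated as steady states.
Section~\ref{sec:model} defines the problems.
Section~\ref{sec:general} shows that the best switching transition in a network with $m$ lines can be approximated within a factor $4m$, and that a factor $m^{1-\varepsilon}$ is PSPACE-hard on planar networks of maximum degree $3$ with one generator and one load.
Thus, unless NP${}={}$PSPACE, every planner limited to polynomially many switchings loses a factor $m^{1-\varepsilon}$ on some instances, whatever its running time.
Section~\ref{sec:trees} turns to simpler structures.
Trees are easy, but on cacti of maximum degree $3$, with redispatch of many generators and loads, both switching and FACTS transitions are PSPACE-complete.
This needs only finitely many line types, so it does not come from the growing numbers used in the Subset Sum reductions of~\cite{lgv}.
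We also construct cacti that need exponentially many switchings.

Our reductions start from known PSPACE-complete problems on independent sets~\cite{hd,kmm,zanden} and on words~\cite{wrochna}.
We borrow two ideas from~\cite{lgv}: comparing a subnetwork with a reference path, and fixing phase angles by congesting all lines at a node.
The constructions are described in the main text and verified in the appendix.

\section{Problem Definition}
\label{sec:model}

We use the model of~\cite{lgv} and add the notion of a transition.

\subsection{Network Model}

\begin{definition}
A \emph{network} is a simple graph with disjoint sets of \emph{generator} and \emph{load} nodes.
Each of its $m$ edges, called \emph{lines}, has a \emph{type}: a rational capacity $C(e)>0$ and a rational susceptance interval $[s_e,t_e]$ with $s_e>0$.
A \emph{FACTS configuration} is a vector $S$ with $S(e)\in[s_e,t_e]$ for all $e$.
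If $s_e=t_e$ for all $e$, a \emph{switching configuration} is a vector with $S(e)\in\{0,s_e\}$.
A line is \emph{open} if $S(e)=0$ and \emph{closed} otherwise.
\end{definition}

In the switching problem, every line may be opened.
The \emph{reactance} of a line is the reciprocal of its susceptance.
A \emph{cactus} is a connected graph in which no line lies on two cycles.

\subsection{Power Flow Equations}

\begin{definition}
A \emph{feasible solution} for $S$ consists of angles $\Theta$, flows $F$, a generation $G\ge0$ supported on the generators and a consumption $L\ge0$ supported on the loads.
For all lines $ab$ and nodes $a$ they satisfy $|F(a,b)|\le C(ab)$ and
\[
F(a,b)=S(ab)\,(\Theta(a)-\Theta(b)),\qquad \sum_b F(a,b)=G(a)-L(a).
\]
Its \emph{value} is $\sum_a G(a)=\sum_a L(a)$.
The largest value is the \emph{maximum potential flow} $\MPF(S)$.
\end{definition}

The two equations are the \emph{power law} and the \emph{conservation law}.
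A flow that obeys the power law is acyclic and so decomposes into paths.
In particular, when one unit is sent from $a$ to $b$, no line carries more than one unit.
The resulting difference $\Theta(a)-\Theta(b)$ is the \emph{effective reactance} between $a$ and $b$; it is $\infty$ if they are disconnected.
It is at most the total reactance of any closed $a$--$b$ path.
It is at least the total reactance of those closed lines that individually separate $a$ from $b$.

\subsection{Transition Problems}

\begin{definition}
A \emph{switching transition} from $S$ to $S'$ is a finite sequence of switching configurations from $S$ to $S'$ in which neighbours differ in at most one line.
A \emph{FACTS transition} is a continuous path of FACTS configurations from $S$ to $S'$.
The \emph{value} of a transition is the infimum of $\MPF$ along it.
The best values are the \emph{transitional switching flow} (TSF) and the \emph{transitional FACTS flow} (TFF).
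Given a network, $S$, $S'$ and a rational $x$, the \emph{TSF (TFF) problem} asks whether a transition of value at least $x$ exists.
\end{definition}

This definition lets the dispatch change freely from one configuration to the next.
Operating rules can be stricter; in~\cite{morsy}, for example, the dispatch is frozen during each switching.
Our hardness results hold under that rule too.
In Section~\ref{sec:general} the positive instances need no redispatch at all.
In Section~\ref{sec:trees} they have \emph{quiet} transitions: a feasible solution of value at least $x$ moves continuously, and a susceptance changes only while the angle difference across its line is zero.

\paragraph{Example.}
Join a generator to a load by four disjoint paths of capacity $10$.
Two are strong, with total susceptance $10$, and two are weak, with total susceptance $1$.
The strong pair alone serves $20$, and so does the weak pair alone.
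Every transition from one pair to the other has a moment at which exactly one strong path conducts.
The angle difference is then at most $1$, so at most $12$ is served.

\section{General Complexity}
\label{sec:general}

A transition may be too long to write down, but it can be explored one step at a time.

\begin{lemma}\label{lem:pspace}
The TSF and TFF problems are in PSPACE.
\end{lemma}

For hardness we use \emph{independent set reconfiguration}.
An instance consists of a graph $\Gamma$ with $n$ vertices, an integer $\kappa\ge1$, and independent sets $I,J$ of size at least $\kappa$.
It is \emph{solvable} if $I$ can be turned into $J$ by adding or removing one vertex at a time, with every set independent and of size at least $\kappa$.
Deciding solvability is PSPACE-complete for planar $\Gamma$~\cite{hd,kmm,zanden}.

We need two building blocks.
The \emph{control network} can keep its effective reactance nearly constant during a transition exactly when the instance is solvable.
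The \emph{ladder} turns a small drop in this reactance into the loss of almost all flow.

Embed $\Gamma$ in the plane.
Draw a simple closed curve that crosses every edge exactly twice and passes through every vertex, with all edges of that vertex on one side.
To obtain it, extend $\Gamma$ to a connected plane graph and take the boundary of a thin neighbourhood of a spanning tree.
Push this boundary across each tree edge, and pull it onto each vertex within one corner.
The vertices and crossings are the \emph{sites}, numbered $1,\dots,p$ along the curve, where $p\le7n$.
The crossings cut every edge into three \emph{pieces}.
For an integer $k\ge5$ put
\[
D=12kn,\qquad W=(n+1)kD,\qquad R^*=(p+1)W+\kappa kD\le17n^2kD .
\]

\begin{definition}[control network]
The control network has the following parts.
\begin{itemize}
\item Site $i$ has two \emph{terminals} $s_i,t_i$. There are two \emph{ports} $t_0,s_{p+1}$, and a \emph{link} $t_is_{i+1}$ of reactance $W$ for $0\le i\le p$.
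\item Every piece has a \emph{shared line} with two new end nodes.
\item A crossing $i$ has two \emph{routes} from $s_i$ to $t_i$, each through the shared line of one of its two pieces.
\item A vertex $i$ has a \emph{direct line} $s_it_i$ and one route from $s_i$ to $t_i$. This route passes through $k$ triangles and then through the shared lines of all pieces at the vertex, in the order of the drawing. The entry and exit of each triangle are joined by a \emph{reactor}, a line of reactance $D$, and by a \emph{bypass} of two lines.
\end{itemize}
Consecutive elements of a route (terminals, triangles, shared lines) are joined by new lines.
Those that meet a shared line are the route's \emph{connectors}.
All lines other than links and reactors have reactance $1$.
We write $R$ for the effective reactance between the ports.
\end{definition}

At most $41n+3kn\le D$ lines have reactance $1$, and the maximum degree is $3$.
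Draw each site as a disc bounded by its two ways from $s_i$ to $t_i$, stretch neighbouring discs along their piece until they meet in its shared line, and draw the links along the curve.
This is a planar drawing with both ports on one face.

A route is \emph{on} if all its connectors are closed and \emph{off} if they are all open.
A triangle is \emph{active} if the first line of its bypass is open.
A configuration is \emph{normal} for an independent set $U$ with $|U|\ge\kappa$ if:
\begin{itemize}
\item vertices in $U$ have their route on and their direct line open, and all other vertices have their route off;
\item every crossing has one route on and one off, and no shared line lies on two routes that are on;
\item exactly $\kappa k$ triangles are active, all at vertices of $U$;
\item all remaining lines are closed.
\end{itemize}
Such a configuration exists, since on each edge the two crossings and at most one end vertex need a shared line.

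\begin{lemma}\label{lem:control}
Normal configurations satisfy $R^*\le R\le R^*+2D$.
Let $S$ and $S'$ be normal for $I$ and $J$.
\begin{enumerate}
\item If the instance is solvable, some transition from $S$ to $S'$ keeps $R^*\le R\le R^*+2D$.
\item Otherwise every transition from $S$ to $S'$ reaches $R\le R^*-kD/2$ or $R=\infty$.
\end{enumerate}
\end{lemma}

\begin{definition}[ladder]
The ladder has nodes $a_i,b_i$ for $1\le i\le2k$, with generator $a_1$ and load $b_{2k}$.
Each \emph{rung} $a_ib_i$ has reactance $1$ and capacity $1$.
For $1\le i<2k$, \emph{cell} $i$ consists of an upper line $a_ia_{i+1}$ of reactance $i$ and a lower line $b_ib_{i+1}$ of reactance $2k-i$.
The exception is cell $k$: its upper line is replaced by the control network, and its lower line has reactance $R^*$.
All lines other than rungs, including those of the control network, have capacity $k$.
\end{definition}

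To carry a large flow, the ladder must pass it from the upper side to the lower side in many small portions.
The cells on the left of cell $k$ keep at most about half of the flow on the lower side, and those on the right at least about half.
So cell $k$ must split the flow evenly, whichever rungs are used.

\begin{lemma}\label{lem:ladder}
Let $k\ge1200n^2$.
\begin{enumerate}
\item If $R^*\le R\le R^*+2D$ and all lines outside the control network are closed, then $\MPF\ge k/3$.
\item If $R\le R^*-kD/2$ or $R=\infty$, then $\MPF\le600n^2$, whichever lines outside the control network are closed.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:gap}
For every fixed $\varepsilon>0$, approximating the TSF within a factor $m^{1-\varepsilon}$ is PSPACE-hard.
This holds for planar networks of maximum degree $3$ with one generator, one load, and integer reactances and capacities bounded by $O(m^3)$.
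\end{theorem}
\begin{proof}
Build the ladder with $k=(40000\,n^3)^{\lceil1/\varepsilon\rceil}$.
It has the stated form, and $k\le m\le21kn$.
Let $S$ and $S'$ be normal for $I$ and $J$, with all lines outside the control network closed.
By Lemmas~\ref{lem:control} and~\ref{lem:ladder}, the TSF is at least $k/3$ if the instance is solvable and at most $600n^2$ otherwise.
The ratio of these bounds is at least $m/(37800\,n^3)>m^{1-\varepsilon}$.
\qed
\end{proof}

The theorem can also be read with a fixed demand of $k/3$, which both $S$ and $S'$ can serve.
It is PSPACE-hard to tell whether some transition overloads no line, or whether every transition disconnects the load or overloads a line by a factor above $m^{1-\varepsilon}$.

Suppose that a transition of polynomial length always came within $m^{1-\varepsilon}$ of the optimum.
It would certify solvability, and so NP${}={}$PSPACE.
This is the limit on planners stated in the introduction.

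For the exact problem, the lines need not differ.

\begin{theorem}\label{thm:unit}
The TSF problem is PSPACE-complete for planar networks of maximum degree $3$ with one generator and one load in which all capacities and susceptances are $1$.
\end{theorem}
\begin{proof}
Take the control network with $k=5$.
Make its ports the generator and the load, and join them by a reference line of reactance $R^*$.
Replace each line of reactance $r$ by a path of $r$ unit lines.
Such a path acts as the closed line if all its lines are closed, and as the open line otherwise.
If the reference path conducts and $R<\infty$, then $\MPF=1+\min(R/R^*,R^*/R)$, because each branch can carry exactly one unit.
In all other cases $\MPF\le1$.
By Lemma~\ref{lem:control}, the TSF between normal configurations for $I$ and $J$ is at least $2-2D/R^*$ exactly when the instance is solvable.
\qed
\end{proof}

The exponent in Theorem~\ref{thm:gap} is best possible.
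Put $\mu=\min(\MPF(S),\MPF(S'))$, which is an upper bound on the TSF.

\begin{theorem}\label{thm:alg}
In every network, a switching transition with at most $2m$ switchings and value at least $\mu/(4m)$ can be computed in polynomial time.
There are arbitrarily large networks with $\mu>0$ whose TSF is $O(\mu/m)$.
\end{theorem}
\begin{proof}
Call a line \emph{thin} if its capacity is below $\mu/(2m)$, and \emph{thick} otherwise.
First open the closed thin lines in order of increasing capacity.
Then close the thick lines needed by $S'$, and afterwards open the thick lines not needed by $S'$.
Finally close the thin lines needed by $S'$ in order of decreasing capacity.
The value is bounded in the appendix.

For the second claim, let $\Gamma$ be a single edge $uv$, with $\kappa=1$, $I=\{u\}$ and $J=\{v\}$.
This instance is unsolvable.
As $k$ grows, its ladder has $m=O(k)$, $\mu\ge k/3$ and TSF at most $2400$.
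\qed
\end{proof}

\section{Beyond Trees}
\label{sec:trees}

The networks above have many overlapping cycles.
We now ask how much of this structure is needed, starting from networks with no cycles.

\begin{lemma}
On trees, the TSF and the TFF equal $\mu$, and an optimal transition can be found in polynomial time.
\end{lemma}
\begin{proof}
On a tree, $\MPF$ is the ordinary maximum flow over the closed lines~\cite{lgv}.
It does not depend on FACTS settings, and it does not fall when a line is closed.
For switching it is therefore optimal to do all closings before all openings.
\qed
\end{proof}

Disjoint cycles already give the full complexity.
The obstacle to proving this is that two parts of such a cactus exchange only one real number, the flow on the bridge between them.
We first show that a chain of real variables can compute while its energy stays below a bound.
We then realize this energy as lost load.

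Fix $H\subseteq\{1,\dots,q\}^2$.
An \emph{$H$-word} is a word $w_1\cdots w_n$, $n\ge2$, with $(w_j,w_{j+1})\in H$ for all $j<n$.
A \emph{move} changes one letter and must produce an $H$-word.
Wrochna~\cite[Theorem~3]{wrochna} proved that for some fixed $H$ it is PSPACE-complete to decide whether two given $H$-words of equal length are connected by moves.

Introduce variables $z_{j,s}\in[-1,1]$ for $1\le j\le n$ and $1\le s\le q$.
We read $z_{j,s}\ge0$ as ``letter $s$ is present at position $j$''.
As in~\cite{zanden}, several letters may be present at once.
Put
\[
\omega_{j,s}=\begin{cases}3^{s-1}&j\text{ odd},\\3^{q+s-1}&j\text{ even},\end{cases}
\qquad y_j=\sum_s\omega_{j,s}z_{j,s},\qquad A=\frac{3^{2q}-1}2,\qquad\eta=\frac1{4A}.
\]
Every integer in $[-A,A]$ equals $y_j+y_{j+1}$ for exactly one assignment of $-1,0,1$ to the variables at positions $j$ and $j+1$, namely its balanced ternary expansion.
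Call the integer \emph{good} for $j$ if, in this assignment, both positions have a variable equal to $1$, and $(s,t)\in H$ whenever $z_{j,s}\ge0$ and $z_{j+1,t}\ge0$.

\begin{definition}[energy]
Let $\psi_j:[-A,A]\to[0,1]$ be $0$ within distance $1/4$ of the good integers and $1$ within distance $1/4$ of the other integers.
Let $\varphi:[-1,1]\to[0,6]$ satisfy $\varphi(\pm1)=0$, $\varphi(0)=6$, and $\varphi(v)=4$ for $\eta\le|v|\le1-\eta$.
Interpolate both functions linearly elsewhere.
The energy is
\[
\En(z)=\sum_{j,s}\varphi(z_{j,s})+\sum_{j<n}\psi_j(y_j+y_{j+1}).
\]
\end{definition}

For an $H$-word $w$, let $z^w_{j,s}$ be $1$ if $w_j=s$ and $-1$ otherwise.
Then $\En(z^w)=0$.
Below energy $7$, only one variable at a time can be far from $\pm1$, and it can pass through $0$ only if the letters present fit together.

\begin{lemma}\label{lem:energy}
Let $w,w'$ be $H$-words of length $n$.
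\begin{enumerate}
\item If they are connected by moves, some polygonal path from $z^w$ to $z^{w'}$ has $\En\le6$ throughout.
\item If a polygonal path with $r$ segments from $z^w$ to $z^{w'}$ has $\En<7$ throughout, they are connected by at most $rnq$ moves.
\end{enumerate}
\end{lemma}

For a fixed configuration the flow problem is convex, so the nonconvex part of $\En$ has to come from reconfiguration.
Write each term $h\in\{\varphi,\psi_j\}$ of $\En$ as
\[
h(v)=h^{\cup}(v)-\sum_i c_i\,|v-\tau_i| ,
\]
where $h^\cup$ is convex and piecewise linear and the $\tau_i$ are the concave breakpoints of $h$.
By listing breakpoints repeatedly we ensure $0<c_i\le1/(8A)$.
Replace each $|v-\tau_i|$ by $\sigma_i(v-\tau_i)$, with a separate parameter $\sigma_i\in[-1,1]$ for each occurrence in $\En$.
The resulting function $\En_\sigma$ is convex in $z$, and
\begin{equation}\label{eq:sigma}
\En(z)=\min_\sigma\En_\sigma(z),\qquad
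|\En_\sigma(z)-\En_{\sigma'}(z)|\le\tfrac14\|\sigma-\sigma'\|_1 .
\end{equation}
Each $\sigma_i$ will be controlled by one line.
The inequality keeps a single switching from jumping over an energy barrier.

The cactus is assembled from two kinds of block.
The \emph{contribution} of a block is half of its generation plus half of its consumption, so the contributions add up to the value of a solution.
Unspecified susceptances are $1$ and unspecified capacities are $5A$.
The constant $\rho>0$ is fixed below.

\begin{definition}[market]
Let $h$ be a convex piecewise linear function on an interval symmetric about $0$.
The market with cost $h$ has one entry node, and one triangle $g,u,l$ for each linear piece of $h$.
Here $g$ is a generator and $l$ is a load.
For a piece of length $2Y$ and slope $\lambda$, put $\pi=\frac12-\rho\lambda$.
The lines $gu,ul,gl$ have reactances $\pi,1-\pi,1$ and capacities $3Y,3Y,2Y$.
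A line of capacity $Y$ joins $u$ to the entry node.
\end{definition}

\begin{lemma}\label{lem:market}
Suppose $\rho|\lambda|<1/2$ for all slopes of $h$.
There is a constant $V_h$ such that, whichever lines are open, the intake $v$ of the market lies in the domain of $h$ and its contribution is at most $V_h-\rho h(v)$.
With all lines closed, equality is attained for every such $v$ by flows that are continuous in $v$.
\end{lemma}

\begin{definition}[divider]
Let $K=2A$.
A divider is a cycle $a,b_1,d,b_2$ in which $d$ is a load.
The lines $ab_1$ and $ab_2$ have susceptances $1$ and $\beta$.
The lines $b_1d$ and $b_2d$ have capacity $K$ and reactances $1$ and $1+\delta/K$.
A generator is attached to $a$ by a line of capacity $2K$.
An input $v$ enters $a$ through a line of capacity $A$, and outputs $o_1,o_2$ leave $b_1,b_2$ through one line each.
There are two variants.
\begin{itemize}
\item A \emph{splitter} has $\beta=1$, $\delta=0$ and output lines of capacity $A$.
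\item A \emph{fold at $\tau\in[-A,A]$} has $\delta=2K+\tau$. Its line $ab_2$, the \emph{device}, has capacity $K$. For switching the device has susceptance $1$, so $\beta\in\{0,1\}$. For FACTS, $\beta\in[1/3,3]$.
\end{itemize}
\end{definition}

Call a divider \emph{saturated} if it generates and consumes $2K$.
Put $\alpha=\beta/(1+\beta)$.
If no line other than a device is open, a saturated divider has the outputs
\begin{equation}\label{eq:ideal}
o_1=o_2=v/2\quad\text{(splitter)},\qquad
o_2=\alpha(v-\tau)-K,\quad o_1=v-o_2\quad\text{(fold)}.
\end{equation}
Let $\alpha_0=1/4$ for switching and $\alpha_0=1/2$ for FACTS.
The \emph{setting} of a fold is $\sigma=4(\alpha-\alpha_0)$.
It ranges over $\{-1,1\}$ for switching and over $[-1,1]$ for FACTS.
To give a fold \emph{weight} $c$, we send its outputs to two markets on $[-4A,4A]$ with the linear costs $4c\alpha_0o_1$ and $-4c(1-\alpha_0)o_2$.
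By~\eqref{eq:ideal} these costs add up to $-c\sigma(v-\tau)$ plus a constant that depends on neither $v$ nor $\sigma$.

We connect the blocks as follows.
\begin{enumerate}
\item For each $(j,s)$, a \emph{source} market with cost $0$ on $[-\omega_{j,s},\omega_{j,s}]$ feeds a splitter. The flow it delivers is written $\omega_{j,s}z_{j,s}$, which defines $z$.
\item One output of this splitter is used to evaluate $\varphi(z_{j,s})$. The other goes to a node that collects $y_j/2$ and feeds a further splitter.
\item For each $j<n$, a node collects one output $y_j/4$ and one output $y_{j+1}/4$. Their sum is used to evaluate $\psi_j(y_j+y_{j+1})$. The two outputs left over go to markets with cost $0$ on $[-A,A]$.
\item To evaluate a term $h(v)$, a chain of splitters divides the incoming flow into fixed positive multiples of $v$. One multiple $\gamma v$ goes to a market with cost $t\mapsto h^\cup(t/\gamma)$. For each $i$, one multiple $\gamma_iv$ goes to a fold at $\gamma_i\tau_i$ of weight $c_i/\gamma_i$.
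\end{enumerate}
All connections between blocks are bridges, and the cycles are node-disjoint.
At a node of degree above $3$, we gather its bridges by a binary tree of new bridges.
The result is a cactus of maximum degree $3$.
Let $\Lambda\ge1$ bound the absolute slopes of all market costs, and put $\rho=1/(36\Lambda)$.
The blocks at position $j$ depend only on $H$ and the parity of $j$, apart from the two ends.
Hence there are $\Theta(n)$ lines, and their types come from a finite set that depends only on $H$.

\begin{lemma}\label{lem:cactus}
There is a rational $V$, computable in polynomial time, such that the following holds for every configuration of the cactus, where $\sigma$ is the vector of its settings.
\begin{enumerate}
\item Every feasible solution has value at most $V-\rho\En_\sigma(z)$, with $z$ read from its sources.
\item If no line other than devices is open, every $z\in[-1,1]^{nq}$ has a feasible solution of value $V-\rho\En_\sigma(z)$ that depends continuously on $z$. When the input of a fold at $\tau$ equals $\tau$, its device has angle difference zero and this solution does not depend on the fold's setting.
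\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:cactus}
There is a finite set of line types such that the TSF and TFF problems are PSPACE-complete for cacti of maximum degree $3$ with lines of these types.
This holds even if $S$ and $S'$ both maximize $\MPF$ over all configurations, and if every positive instance is promised to have a quiet transition.
\end{theorem}
\begin{proof}
Take Wrochna's $H$ and two $H$-words $w,w'$.
Let $S$ have settings in $\{-1,1\}$ that attain the minimum in~\eqref{eq:sigma} at $z^w$, with all lines other than devices closed.
Define $S'$ in the same way from $w'$.
Since $\En_\sigma\ge\En\ge0$, Lemma~\ref{lem:cactus} shows that both attain the largest possible $\MPF$, which is $V$.
Put $x=V-6\rho$.

Suppose the words are connected, and follow the path of Lemma~\ref{lem:energy}(1) with the solutions of Lemma~\ref{lem:cactus}(2).
Each quantity $v-\tau_i$ changes sign finitely often.
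Whenever it is about to take the sign opposite to $\sigma_i$, pause at its zero and reverse $\sigma_i$.
At the end, any setting that differs from $S'$ has $v=\tau_i$ and is reversed in the same way.
Throughout, $\En_\sigma(z)=\En(z)\le6$.
This is a quiet transition of value at least $x$.

Conversely, take any transition of value at least $x$.
Choose configurations along it, from $S$ to $S'$, with settings $\sigma^0,\dots,\sigma^r$ such that $r\ge1$ and $\|\sigma^i-\sigma^{i+1}\|_1\le2$.
For switching take all of them, and for FACTS use uniform continuity.
Lemma~\ref{lem:cactus}(1) gives points $z^i$ with $\En_{\sigma^i}(z^i)\le6$, and we may take $z^0=z^w$ and $z^r=z^{w'}$.
By~\eqref{eq:sigma}, $\En_{\sigma^i}(z^{i+1})\le6.5$.
By convexity, $\En\le\En_{\sigma^i}\le6.5$ on the segment from $z^i$ to $z^{i+1}$.
Lemma~\ref{lem:energy}(2) now connects the words by at most $rnq$ moves.
\qed
\end{proof}

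The same construction gives a lower bound that needs no complexity assumption.
It is tight up to the constant in the exponent, since there are only $2^m$ switching configurations.

\begin{theorem}\label{thm:long}
There are arbitrarily large cacti of maximum degree $3$, with lines from a fixed finite set of types, and configurations $S,S'$ and thresholds $x$ for which switching transitions of value at least $x$ exist but all need $2^{\Omega(m)}$ switchings.
\end{theorem}
\begin{proof}
Take the alphabet $\mathbb{Z}_7$, and let $(s,t)\in H$ if $s-2t\in\{0,1,2\}$ modulo $7$.
The appendix gives connected $H$-words of length $n\ge4$ that are at least $2^{n-4}$ moves apart.
By the proof of Theorem~\ref{thm:cactus}, their cactus has a transition of value at least $x$, and for large $n$ every such transition has at least $2^{n-4}/(7n)$ switchings.
The cactus has $m=\Theta(n)$ lines.
\qed
\end{proof}

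\section{Conclusion}

Choosing a configuration in the Linear DC model is NP-complete~\cite{lgv}.
We have shown that deciding whether it can be reached with the load kept above a threshold is PSPACE-complete.
With redispatch, this happens already on cacti, for both switching and FACTS.
For switching on general and on planar networks, the best polynomial-time approximation factor is $m^{1\pm o(1)}$ unless P${}={}$PSPACE.

Several questions remain.
Our cactus instances have a relative gap of only $\Theta(1/m)$, so transitions on cacti may admit good approximations.
The approximability of FACTS transitions is also open.
Our finite set of line types is large and far from realistic, and it would be useful to know how small it can be made.

Finally, we have modelled neither transients nor $N-1$ security.
Our constructions rely on single lines whose loss is costly.
It would be interesting to know whether requiring $N-1$ security throughout a transition changes its approximability.

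\appendix
\section{Proofs}

\subsubsection{Proof of Lemma~\ref{lem:pspace}:}
By Savitch's theorem, nondeterministic polynomial space suffices.
For switching, guess the configurations one at a time and check each by linear programming.

For FACTS, fix one angle to $0$ in each component of the network.
Let $Z$ be the set of pairs consisting of a configuration and a feasible solution for it of value at least $x$.
This set is compact and semialgebraic.
Let $Q$ and $P$ be its projections to configurations and to solutions.
Both projections have convex fibres, so by compactness both induce bijections between connected components.
Components of the semialgebraic set $Q$ are path-connected.
Hence a transition exists exactly when $S$ and $S'$ have solutions of value at least $x$ in the same component of $P$.

The set $P$ is a union of polytopes, one for each orientation of the lines.
In each, the power law on a line $e$ oriented from $a$ to $b$ is replaced by
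\[
0\le s_e(\Theta(a)-\Theta(b))\le F(a,b)\le t_e(\Theta(a)-\Theta(b)).
\]
Two points are in the same component of $P$ exactly when a chain of successively intersecting polytopes joins them.
Guess this chain one orientation at a time and check each intersection by linear programming.
\qed

\subsubsection{Proof of Lemma~\ref{lem:control}:}
The \emph{cluster} of site $i$ is the component of $s_i$ in the graph of closed lines other than links.
Call a configuration \emph{separated} if all links are closed, each cluster contains its own $t_i$, and the $p$ clusters are distinct.

Consider a separated configuration with $\kappa k$ or $\kappa k+1$ active triangles, all at vertices with an open direct line, and with no other open line in any triangle.
Every link and every reactor of an active triangle separates the ports.
Some path between the ports uses only these lines and lines of reactance $1$.
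Hence $R^*\le R\le R^*+2D$.
This covers the normal configurations and all configurations used in Part~1.

\emph{Part 1.}
Start from a normal configuration for $U$.
If neither end of an edge is in $U$, its two crossings occupy two of its three shared lines.
A crossing next to the free shared line can move onto it, by turning that route on and then turning its old route off.
In this way any of the three shared lines can be made the free one.

To add a vertex $v$, free all shared lines on its route.
This is possible because no neighbour of $v$ is in $U$.
Then turn its route on and open its direct line.

To remove a vertex $v$, note that $U\setminus\{v\}$ has at least $\kappa k$ triangles.
While $v$ has an active triangle, activate one in $U\setminus\{v\}$ and then deactivate one at $v$.
Then close the direct line of $v$ and turn its route off.

These steps lead to a normal configuration for $J$.
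It can differ from $S'$ only in the active triangles and in the crossings on edges with no end in $J$.
The same operations correct both.

\emph{Part 2.}
Suppose a transition keeps $R^*-kD/2<R<\infty$.
We show that the instance is solvable.

First, all its configurations are separated.
Otherwise consider the first switching that destroys this property.
If it opens a line, it opens a link or disconnects some $s_i$ from $t_i$, and then $R=\infty$.
If it closes a line, it merges two clusters.
Then some path between the ports omits a link, so
\[
R\le pW+nkD+D\le R^*-kD/2 .
\]
Both cases are excluded.

Now take a separated configuration and let $U$ be the set of vertices whose direct line is open.
Delete all terminals and ports from the control network.
The remaining components are the interiors of the vertex routes and the shared lines of the middle pieces.
Each shared line is a bridge of its component.
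A simple $s_i$--$t_i$ path within cluster $i$ meets no other terminal, so it is a direct line or has its interior in one such component.
It follows that the cluster of a crossing contains one of its two routes.
It also follows that the cluster of a vertex in $U$ contains all shared lines of its route.
If both ends of an edge were in $U$, four distinct clusters would each contain one of the three shared lines of that edge.
Thus $U$ is independent.

Using the direct lines of the vertices outside $U$ gives $R\le(p+1)W+|U|kD+D$.
With $R>R^*-kD/2$ this yields $|U|>\kappa-\frac12-\frac1k$, so $|U|\ge\kappa$.
Each switching changes $U$ by at most one vertex, and $U$ moves from $I$ to $J$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:ladder}:}
The control network acts on the ladder as a line of reactance $R$, open if $R=\infty$.
We may assume that the generator is connected to the load.
Send one unit of flow between them, ignoring capacities.
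Let $\lambda_i$ be the flow on the lower line of cell $i$, so that the upper line carries $1-\lambda_i$.
Add two fictitious cells with $\lambda_0=0$ and $\lambda_{2k}=1$.
Rung $i$ carries $r_i=\lambda_i-\lambda_{i-1}$, and $|r_i|\le1$.

The closed rungs divide the cells into \emph{blocks}, and $\lambda$ is constant on each block.
A block with a fictitious cell or an open upper or lower line has $\lambda\in\{0,1\}$.
Call the other blocks \emph{intact}.
Consider an intact block between rungs $i$ and $j$, with total upper reactance $X$ and total lower reactance $Y$.
The power law around it gives $X(1-\lambda)+r_j=r_i+Y\lambda$.
Therefore
\begin{equation}\label{eq:block}
\Bigl|\lambda-\frac X{X+Y}\Bigr|\le\frac2{X+Y}\le\frac1k .
\end{equation}

\emph{Part 1.}
Every real cell is an intact block, so $|\lambda_i-i/(2k)|\le1/k$ for $i\ne k$.
For cell $k$, the first inequality of~\eqref{eq:block} gives $|\lambda_k-\frac12|\le D/(2R^*)+1/R^*\le1/k$.
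Thus every rung carries at most $5/(2k)$, and every other line at most $1$.
Multiplying the flow by $k/3$ respects all capacities.

\emph{Part 2.}
It suffices to show that some rung carries at least $\gamma=1/(600n^2)$ in absolute value.
Suppose not, so that $\lambda$ changes by less than $\gamma$ between neighbouring blocks.

We claim that every block entirely to the left of cell $k$ has $\lambda\le\frac12+\frac1k$.
The first block has $\lambda=0$.
An intact block on the left has $X\le Y$, and~\eqref{eq:block} applies.
Any other block has $\lambda\in\{0,1\}$, and by induction its left neighbour rules out $1$.
In the same way, every block entirely to the right of cell $k$ has $\lambda\ge\frac12-\frac1k$.

The block containing cell $k$ either has a left neighbour or has $\lambda=0$.
It also either has a right neighbour or has $\lambda=1$.
Hence it satisfies $|\lambda-\frac12|\le\frac1k+\gamma$.
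In particular it is intact, so $R$ is finite.
Since $D\ge8k$, it has $X\le R+2k^2\le R^*-kD/4$ and $Y\ge R^*$.
Therefore
\[
\frac12-\frac X{X+Y}\ge\frac{kD}{16R^*}\ge\frac1{272n^2}.
\]
By~\eqref{eq:block}, the left side is at most $\frac2k+\gamma\le\frac1{300n^2}$, a contradiction.
\qed

\subsubsection{Proof of Theorem~\ref{thm:alg}:}
Each line is switched at most twice, and we may assume $\mu>0$.
Take an optimal solution for $S$ and decompose its flow $F$ into generator--load paths that follow the direction of $F$.
Let $X$ be the set of lines opened at some moment of the first phase, and let $C(X)<\mu/2$ be their total capacity.
The paths that avoid $X$ carry more than $\mu/2$ in total.

The restriction of $F$ to the lines that are still closed obeys the power law.
It is the sum of the paths that avoid $X$ and of the fragments of the other paths.
A path that meets $X$ in $t\ge1$ lines leaves at most $2t$ fragments, so the fragments have total weight at most $2C(X)$.
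For each fragment, subtract the flow that obeys the power law in the current configuration and sends the same weight between the same ends.
The result obeys the power law, and its generation and consumption are those of the paths that avoid $X$.

Each subtracted flow puts at most its weight on any line.
No closed line $e$ has a smaller capacity than a line of $X$.
So the result puts at most $C(e)+2C(X)\le(2|X|+1)C(e)\le2m\,C(e)$ on $e$.
Dividing by $2m$ gives a feasible solution of value at least $\mu/(4m)$.
The last phase is the first phase for $S'$ in reverse, and the same bound applies.

This argument also shows that the closed thick lines of $S$ connect some generator to some load, and so do those of $S'$.
During the two middle phases, one of these two sets is closed and no thin line is closed.
Sending $\mu/(2m)$ from such a generator to its load is then feasible.
\qed

\subsubsection{Proof of Lemma~\ref{lem:energy}:}
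\emph{Part 1.}
To change letter $s$ into $s'$ at position $j$, raise $z_{j,s'}$ from $-1$ to $1$ and then lower $z_{j,s}$ from $1$ to $-1$.
Both letters fit both neighbours, so at each integer point of this path all sums $y_i+y_{i+1}$ are good.
When the moving variable is within $\eta$ of an integer, all sums are within $A\eta=1/4$ of good integers, and $\En\le6$.
Otherwise its $\varphi$-term is $4$, and the only other terms that can be nonzero are $\psi_{j-1}$ and $\psi_j$.
Again $\En\le6$.

\emph{Part 2.}
Follow the sets $B_j=\{s: z_{j,s}\ge0\}$ along the path.
Each membership changes at most once per segment, and only at a point where its variable is $0$.
At such a point that variable contributes $6$, so every other term of $\En$ is below $1$.
All other variables are then within $\eta$ of $\pm1$.
Rounding them changes each $y_i+y_{i+1}$ by at most $1/4$, and $\psi_i<1$ shows that the rounded sum is good.
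Hence $B_i\times B_{i+1}\subseteq H$ for all $i$, and each $B_i$ contains a letter whose variable is near $1$.

Maintain a word whose $j$th letter lies in $B_j$, starting with $w$.
When one of its letters leaves $B_j$, replace it by a letter whose variable is near $1$.
By the previous paragraph this is a move.
There are at most $rnq$ replacements, and the final word is $w'$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:market}:}
Consider one triangle with intake $y\in[-Y,Y]$.
It has $G=L-y$, so it contributes $L-y/2$.
Put $f=F(g,l)$ and $t=F(u,l)$, so that $F(g,u)=t-y$.

If its three lines are closed, then $\pi(t-y)+(1-\pi)t=f$.
Thus $t=f+\pi y$, and the contribution is $2f-\rho\lambda y\le4Y-\rho\lambda y$.
The choice $f=2Y$ attains this bound and is feasible, because $t$ and $t-y$ then lie in $[Y,3Y]$.

If one of its lines is open, then $L\le3Y$.
This is immediate for $gl$ and $ul$, and for $gu$ it follows from $t=y$.
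The contribution is then at most $3.5Y\le4Y-\rho\lambda y$.

Now sum over the triangles.
Their intakes $y_i$ add up to $v$, which therefore lies in the domain of $h$.
The sum $\sum_i\lambda_iy_i$ is minimized by starting from $y_i=-Y_i$ and filling the pieces in order of increasing slope.
This choice is continuous in $v$, and the minimum is $h(v)$ plus a constant.
\qed

\subsubsection{Proof of Lemma~\ref{lem:cactus}:}
For a divider in a feasible solution, let $G$ be the output of its generator.
Put $e_0=2K-G$ and $e_i=K-F(b_i,d)$ for $i=1,2$.
These numbers are nonnegative, and we call their sum $e$ the \emph{defect}.
The divider contributes $2K-e/2$.
We claim that its outputs differ from the values~\eqref{eq:ideal} for its actual input $v$ by at most $18e$ in total.

Suppose first that no line of its cycle is open, except possibly a device.
Put $f_i=F(a,b_i)$.
Conservation at $a$ and the power law around the cycle give
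\[
f_1+f_2=v+2K-e_0,\qquad f_2=\beta\bigl(f_1+K-e_1-(1+\delta/K)(K-e_2)\bigr).
\]
Therefore
\[
f_2=\alpha\bigl(v+2K-\delta-e_0-e_1+(1+\delta/K)e_2\bigr).
\]
Also $o_2=f_2-K+e_2$ and $o_1+o_2=v-e_0+e_1+e_2$.
For $e=0$ this proves~\eqref{eq:ideal}.
In general $0\le\delta/K\le2.5$, so $o_2$ deviates by at most $4.5e$ and $o_1$ by at most $5.5e$.

Suppose next that some other line of the cycle is open.
Then $e\ge A$:
\begin{itemize}
\item if $b_id$ is open, then $e_i=K$;
\item if $ab_i$ is open in a splitter, then $F(b_i,d)=-o_i\le A$, so $e_i\ge A$;
\item if $ab_1$ is open in a fold, then $G+v=f_2\le K$, so $e_0\ge A$.
\end{itemize}
The actual outputs have absolute value at most $5A$, and those in~\eqref{eq:ideal} at most $4A$.
The total deviation is at most $18A\le18e$, which proves the claim.

Given $z$ and $\sigma$, define the \emph{ideal} flows by starting at the sources and applying~\eqref{eq:ideal} at each divider.
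All divider inputs then lie in $[-A,A]$, and all market intakes lie in the domains of their costs.
By construction, the costs of the ideal intakes add up to $\En_\sigma(z)+c_0$, where $c_0$ depends on neither $z$ nor $\sigma$.
With $N$ the number of dividers, put
\[
V=2KN+\sum_{\text{markets}}V_h-\rho c_0 .
\]

\emph{Part 1.}
Let $\bar e$ be the total defect of a feasible solution.
The maps~\eqref{eq:ideal} are affine in $v$, with nonnegative slopes that add up to $1$.
Collecting nodes add their inputs.
So passing a deviation towards the markets never increases its total absolute size.
By the claim, the actual market intakes differ from the ideal ones by at most $18\bar e$ in total.
With Lemma~\ref{lem:market}, the value is at most
\[
V-\rho\En_\sigma(z)+18\rho\Lambda\bar e-\bar e/2=V-\rho\En_\sigma(z).
\]
On bridges we used only conservation and capacities, so the argument also covers open bridges.

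\emph{Part 2.}
Use the ideal flows, with saturated dividers and the market flows of Lemma~\ref{lem:market}.
In a splitter, $f_1=f_2=K+v/2$.
In a fold, $|f_2|=\alpha|v-\tau|\le K$ and $f_1=2K+(1-\alpha)v+\alpha\tau\in[3A,5A]$.
The bridges added to reduce degrees carry at most $2K+A=5A$.
Thus all capacities are respected.

The closed lines form a connected cactus, and the flows obey the power law around each of its cycles.
Suitable angles therefore exist, and they are continuous in $z$ once one of them is fixed.
The value is $V-\rho\En_\sigma(z)$.
The angle difference across a device is $f_1-\delta=(1-\alpha)(v-\tau)$.
At $v=\tau$ it vanishes, and no flow or angle depends on $\alpha$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:long}:}
For an $H$-word $w$, let $d_j\in\{0,1,2\}$ be the residue of $w_j-2w_{j+1}$ modulo $7$.
Put $\Phi(w)=\sum_{j<n}2^{j-1}d_j$.

Starting from the all-zero word, we can count in binary.
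Adding $1$ to $w_1$ increments $d_1$.
When $d_j=2$, adding $1$ to $w_{j+1}$ resets $d_j$ to $0$ and increments $d_{j+1}$.
In this way we reach a word with $\Phi=2^{n-3}$.

Consider any move at a position $1<j<n$.
It changes $d_j$ by some $\delta$ and $d_{j-1}$ by some $\delta'$, where $|\delta|,|\delta'|\le2$ and $\delta'+2\delta\equiv0\pmod 7$.
Hence $\delta'=-2\delta$, and $\Phi$ is unchanged.
A move at position $n$ changes $\Phi$ by a multiple of $2^{n-2}$.
A move at position $1$ changes it by at most $2$.
Taking $\Phi$ from $0$ to $2^{n-3}$ modulo $2^{n-2}$ therefore needs at least $2^{n-4}$ moves.
\qed

\end{document}
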